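\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{\textbf{Proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Optimal recovery of compressible signals for frames with given coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of an arbitrary vector from noisy measurements, in weighted spaces, under the coherence condition $\mu<1/(2s-1)$. We give an explicit error bound, in terms of the noise level and of the best $s$-term approximation error, which improves both constants in a theorem of G\u avru\c ta, Zamani Eskandani and G\u avru\c ta. When $1/\mu$ is an odd integer, our bound is exactly the minimax error over all recovery methods, for every noise level and every approximation error. For all other $\mu$ it is optimal within an explicit factor, which is at most $2$. The bound is reached, to any prescribed accuracy, by one semidefinite program of polynomial size.
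\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed sensing (\cite{CRT}, \cite{Donoho}) deals with the reconstruction of a vector from few linear measurements, using the information that the vector is close to a sparse one. In applications the measurements are noisy and the vector is only approximately sparse, so an error estimate has two terms, one for each of these defects. Among the hypotheses which lead to such estimates, small coherence is the easiest to verify.

In this paper we look for the best estimate that coherence can give. We work in the weighted setting of L. G\u avru\c ta, G. Zamani Eskandani and P. G\u avru\c ta \cite{GEG}, and we improve their main theorem.

Let $\mathcal H$ be a finite-dimensional real Hilbert space and let $\mathcal F=\{f_1,\ldots,f_N\}\subset\mathcal H$, with $w_i=\|f_i\|\neq0$. The \textit{synthesis operator} and the weighted norms on $\R^N$ are
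$$Tc=\sum_{i=1}^Nc_if_i,\qquad \|c\|_{p,w}=\Big(\sum_{i=1}^N|c_i|^pw_i^p\Big)^{1/p}.$$
We assume throughout that the \textit{coherence} of $\mathcal F$ is at most $\mu\in(0,1)$, that is, $|\langle f_i,f_j\rangle|\le\mu w_iw_j$ for $i\ne j$. An integer $s\ge1$ is \textit{admissible} if
$$\Delta=\Delta_s:=1-(2s-1)\mu>0 .$$
With $\|d\|_0$ the number of nonzero entries of $d$, we put
$$e_s(c)=\frac1{\sqrt s}\min_{\|d\|_0\le s}\|c-d\|_{1,w}.$$
We observe $y=Tc+z$, where $\|z\|\le\eps$. Any vector $c$ with $\|y-Tc\|\le\eps$ will be called \textit{compatible}. The usual recovery method is
$$(P_{1,w})\qquad\min_{u\in\R^N}\|u\|_{1,w}\quad\text{subject to}\quad\|y-Tu\|\le\eta,$$
with $\eta\ge\eps$.

After the work of Donoho, Elad and Temlyakov \cite{DET}, Cai, Wang and Xu \cite{Cai} proved that this method is stable for every admissible $s$, and that the condition $\Delta>0$ is sharp. Approximately sparse vectors are treated in detail by Studer and Baraniuk \cite{SB}. The main theorem of \cite{GEG} states that a solution $c^*$ of $(P_{1,w})$ satisfies
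\begin{equation}\label{old}
\|c^*-c\|_{2,w}\le\frac{\sqrt{3-\frac1{2s-1}}}{\Delta}\,(\eta+\eps)+\frac{2\sqrt{\mu s(1+\mu)}}{\Delta}\,e_s(c).
\end{equation}
Estimates for the penalized problem were given later by Li and Chen \cite{LC} and, for all admissible $s\ge 2$, by Wang, Zhang, Wang and Wang \cite{WZWW}. For arbitrary recovery methods, Cohen, Dahmen and DeVore \cite{CDD} describe the best noiseless constant, up to a factor $2$, by a null space property, and Bourrier et al.\ \cite{Bourrier} extend this approach to noisy data. As far as we know, the best possible estimate of the form (\ref{old}) has not been determined.

We define
$$\Lambda=\min\Big\{\frac{1+\mu}{\Delta},\ 1+\sqrt{\frac{2s}{\Delta}}\Big\},\qquad D=\Lambda\sqrt{\frac{2\mu s}{1+\mu}},$$
\begin{equation}\label{R}
R(\eps,e)=\frac1{\sqrt{1+\mu}}\bigg[\eps^2+2\mu s\Big(\frac{\eps}{\sqrt\Delta}+\Lambda e\Big)^2\bigg]^{1/2}\qquad(\eps,e\ge0).
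\end{equation}
The function $R$ is increasing in each variable, homogeneous and subadditive. Since $\Delta+2\mu s=1+\mu$, we have $R(\eps,0)=\eps/\sqrt\Delta$. Also $R(0,e)=De$, hence
\begin{equation}\label{lin}
R(\eps,e)\le\frac{\eps}{\sqrt\Delta}+De\le\frac{\eps}{\sqrt\Delta}+\frac{\sqrt{2\mu s(1+\mu)}}{\Delta}\,e .
\end{equation}
We prove that from $\mathcal F$, $y$, $\eps$ and $s$ one can find $\hat c$ such that
$$\|\hat c-c\|_{2,w}\le R(\eps,e_s(c))\quad\text{for every compatible }c$$
(Theorem \ref{upper}). If $1/\mu$ is an odd integer, no method has a smaller bound at any point $(\eps,e)$, even if it is told the value of $e$. For the other values of $\mu$ we prove optimality within the factor $\min\{2,1+\mu/\Delta\}$ (Theorem \ref{lower}). The bound is reached to any accuracy by a semidefinite program of polynomial size (Theorem \ref{sdp}). We also lower the first constant in (\ref{old}) for $(P_{1,w})$ itself (Proposition \ref{l1}). Its second constant is nearly sharp, so the change of method is necessary (Remark \ref{simplex}).

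Our tools have the following origins. Lemma \ref{basic} refines the argument of \cite{Cai} and \cite{GEG}. Lemma \ref{centre} is the classical variance argument behind the theorems of Jung \cite{Jung} and Kirszbraun \cite{Kirszbraun}; see also \cite{Grunbaum}. Convex relaxations of Chebyshev centres were used in \cite{EBT} and \cite{CLPR}. We use the moment relaxations of Lasserre \cite{Lasserre}, and the principle of the sum-of-squares method that a low-degree proof of stability remains valid for such relaxations (see \cite{BS}).

\section{Preliminary results}

The substitution $f_i\to f_i/w_i$, $c_i\to w_ic_i$ preserves $Tc$ and the coherence, and turns the weighted norms into the usual ones. Except in Theorem \ref{lower}, we therefore assume in all proofs and constructions that $w_i=1$. Then
\begin{equation}\label{gram}
\langle Tu,Tv\rangle=(1+\mu)\langle u,v\rangle-\mu\sum_{i,j}Q_{ij}u_iv_j,\qquad\text{where }|Q_{ij}|\le1 .
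\end{equation}
For an integer $m\ge1$ with $\lambda_m:=1-(m-1)\mu>0$ we put
$$\Lambda_m=\min\Big\{\frac{1+\mu}{\lambda_m},\,1+\sqrt{\frac m{\lambda_m}}\Big\},\qquad
\Psi_m(d,S)=\frac{d^2+\mu\big(\sqrt{m/\lambda_m}\,d+\Lambda_mS\big)^2}{1+\mu}.$$
Thus $\lambda_{2s}=\Delta$ and $\Lambda_{2s}=\Lambda$. From $\lambda_m+m\mu=1+\mu$ and the triangle inequality in the plane we get, for $d,S\ge0$,
\begin{equation}\label{psi}
\sqrt{\Psi_m(d,S)}\le\frac d{\sqrt{\lambda_m}}+\sqrt{\frac{\mu}{1+\mu}}\,\Lambda_mS\le\frac d{\sqrt{\lambda_m}}+\frac{\sqrt{\mu(1+\mu)}}{\lambda_m}\,S .
\end{equation}

\begin{lem}\label{basic}
Let $X,Y$ belong to a real vector space with a positive semidefinite inner product, and let $\beta,\nu,S,d\ge0$. Suppose that $\|X+Y\|\le d$ and
\begin{equation}\label{hyp}
\begin{gathered}
\|X\|^2\ge\lambda_m\beta^2,\qquad|\langle X,Y\rangle|\le\mu\sqrt m\,\beta S,\\
(1+\mu)\nu^2-\mu S^2\le\|Y\|^2\le S^2 .
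\end{gathered}
\end{equation}
Then
\begin{enumerate}[$(i)$]
\item $\sqrt m\,\beta+S\le\sqrt{m/\lambda_m}\,d+\Lambda_mS$;
\item $\beta^2+\nu^2\le\Psi_m(d,S)$.
\end{enumerate}
The conditions (\ref{hyp}) hold for $X=Tb$, $Y=Tt$, $\beta=\|b\|_2$, $\nu=\|t\|_2$, if $b,t\in\R^N$ have disjoint supports, $\|b\|_0\le m$ and $\|t\|_1\le S$.
\end{lem}
\begin{pf}
If $\beta=0$, then $(i)$ holds because $\Lambda_m\ge1$. If $\beta>0$, then $\|X\|\ge\sqrt{\lambda_m}\,\beta>0$ and
$$d\ge\frac{\langle X+Y,X\rangle}{\|X\|}\ge\|X\|-\frac{\mu\sqrt m\,\beta S}{\|X\|}\ge\sqrt{\lambda_m}\,\beta-\mu\sqrt{\frac m{\lambda_m}}\,S .$$
We also have $d\ge\|X\|-\|Y\|\ge\sqrt{\lambda_m}\,\beta-S$. Multiplying these two inequalities by $\sqrt{m/\lambda_m}$, we obtain $(i)$. Next,
\begin{align*}
d^2&\ge\lambda_m\beta^2-2\mu\sqrt m\,\beta S+(1+\mu)\nu^2-\mu S^2\\
&=(1+\mu)(\beta^2+\nu^2)-\mu(\sqrt m\,\beta+S)^2,
\end{align*}
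so $(ii)$ follows from $(i)$. The last assertion follows from (\ref{gram}), from $\|b\|_1\le\sqrt m\|b\|_2$ and from $\|Tt\|\le\|t\|_1$. \qed
\end{pf}

The next proposition will allow us to treat all values of $e_s(c)$ at once.

\begin{prop}\label{kernel}
Let $(z_i)$ be a finite family in $\mathcal H$ with $\|z_i\|\le\eps$, let $a_i\ge0$, and put $d_{ij}=\sqrt{2\eps^2-2\langle z_i,z_j\rangle}$. Let $s_i$ be admissible integers. Consider the two cases
\begin{enumerate}[$(i)$]
\item all $s_i$ are equal to $s$, and $r_i=R(\eps,a_i)$;
\item the $s_i$ are arbitrary, and $r_i=\eps/\sqrt{\Delta_{s_i}}+2\sqrt{\mu s_i(1+\mu)}\,a_i/\Delta_{s_i}$.
\end{enumerate}
In each case there is a positive semidefinite matrix $K$ such that, for all $i,j$ (also for $i=j$),
$$\Psi_{s_i+s_j}\big(d_{ij},\sqrt{s_i}\,a_i+\sqrt{s_j}\,a_j\big)\le r_i^2+r_j^2-K_{ij}.$$
\end{prop}
\begin{pf}
Put $\gamma_{ij}=\langle z_i,z_j\rangle/\eps^2$, with $\gamma_{ij}=0$ if $\eps=0$. This matrix is positive semidefinite. Fix $i,j$, write $\gamma=\gamma_{ij}$, and denote the left-hand side by $\Psi$. We have $|\gamma|\le1$, $d_{ij}^2=2\eps^2(1-\gamma)$ and $\sqrt{1-\gamma}\le1-\gamma/2$.

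$(i)$ Let $A_i=\sqrt\Delta\,\Lambda a_i$ and $B_i=\eps+A_i$. Then $(1+\mu)r_i^2=\eps^2+2\mu sB_i^2/\Delta$ and
$$(1+\mu)\Psi=2\eps^2(1-\gamma)+\frac{\mu s}{\Delta}\big(2\eps\sqrt{1-\gamma}+A_i+A_j\big)^2 .$$
The last square is at most
\begin{align*}
(B_i+B_j)^2-2\eps\gamma(B_i+B_j)={}&2B_i^2+2B_j^2-4\eps\gamma\sqrt{B_iB_j}\\
&-\big(\sqrt{B_i}-\sqrt{B_j}\big)^2\Big[\big(\sqrt{B_i}+\sqrt{B_j}\big)^2+2\eps\gamma\Big].
\end{align*}
The expression in square brackets is nonnegative, since $B_i,B_j\ge\eps$. So we can take the positive semidefinite matrix
$$K_{ij}=\frac{\gamma_{ij}}{1+\mu}\Big(2\eps^2+\frac{4\mu s\eps}{\Delta}\sqrt{B_iB_j}\Big).$$

$(ii)$ Let $A_i=2\sqrt{\mu s_i(1+\mu)/\Delta_{s_i}}\,a_i$, so that $\eps+A_i=r_i\sqrt{\Delta_{s_i}}$. Put $\Sigma=\Delta_{s_i}+\Delta_{s_j}=2\lambda_{s_i+s_j}$. By (\ref{psi}) and the Cauchy--Schwarz inequality,
\begin{align*}
\Sigma\,\Psi&\le\Big(2\eps\sqrt{1-\gamma}+\sqrt{A_i^2+A_j^2}\Big)^2\\
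&\le4\eps^2(1-\gamma)+(4-2\gamma)\eps(A_i+A_j)+A_i^2+A_j^2\\
&\le(2\eps+A_i+A_j)^2-\gamma(2\eps+A_i)(2\eps+A_j).
\end{align*}
Moreover, $(2\eps+A_i+A_j)^2\le\Sigma\,(r_i^2+r_j^2)$. So we can take
$$K_{ij}=\gamma_{ij}(2\eps+A_i)(2\eps+A_j)\int_0^\infty\exp(-t\Delta_{s_i})\exp(-t\Delta_{s_j})\,dt,$$
which is positive semidefinite. \qed
\end{pf}

\begin{lem}\label{centre}
Let $\mathcal M\subset\R^N\times\R$ be convex, and suppose that the function $\Phi(u,A)=A-\|u\|_2^2$ is nonpositive on $\mathcal M$. Let $\tau\ge0$ and let $(u,A)\in\mathcal M$ satisfy $\Phi(u,A)\ge\sup_{\mathcal M}\Phi-\tau^2$. If $r\ge0$ and $(c,\|c\|_2^2-r^2)\in\mathcal M$, then $\|u-c\|_2\le r+2\tau$.
\end{lem}
\begin{pf}
We may assume that $\rho:=\|u-c\|_2>r$. For $0\le\theta\le1$, the value of $\Phi$ at $(1-\theta)(u,A)+\theta(c,\|c\|_2^2-r^2)$ is
$$(1-\theta)\Phi(u,A)+\theta(\rho^2-r^2)-\theta^2\rho^2 .$$
Since $\Phi(u,A)\le0$, it follows that $\theta(\rho^2-r^2)-\theta^2\rho^2\le\tau^2$. For $\theta=(\rho^2-r^2)/(2\rho^2)$ we get $\tau\ge(\rho^2-r^2)/(2\rho)\ge(\rho-r)/2$. \qed
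\end{pf}

\section{Main results}

\begin{thm}\label{upper}
Let $y\in\mathcal H$ and $\eps\ge0$.
\begin{enumerate}[$(i)$]
\item If $\mu<1/(2s-1)$, there is $\hat c\in\R^N$ such that every compatible $c$ satisfies
$$\|\hat c-c\|_{2,w}\le R(\eps,e_s(c))\le\frac{\eps}{\sqrt{1-(2s-1)\mu}}+\frac{\sqrt{2\mu s(1+\mu)}}{1-(2s-1)\mu}\,e_s(c).$$
\item There is $\tilde c\in\R^N$, independent of $s$, such that for every compatible $c$ and every admissible $s$,
$$\|\tilde c-c\|_{2,w}\le\frac{\eps}{\sqrt{1-(2s-1)\mu}}+\frac{2\sqrt{\mu s(1+\mu)}}{1-(2s-1)\mu}\,e_s(c).$$
\end{enumerate}
\end{thm}
\begin{pf}
Each part says that a certain family of closed balls has a common point. By compactness it is enough to consider finitely many of them. Let $c^i$ be their centres and $s_i$ the corresponding sparsity levels. Their radii are the numbers $r_i$ of Proposition \ref{kernel}, with $a_i=e_{s_i}(c^i)$.

Put $z_i=y-Tc^i$. Then $\|T(c^i-c^j)\|=\|z_i-z_j\|\le d_{ij}$. Write $c^i-c^j=b+t$, where $b$ is the restriction of $c^i-c^j$ to the union of the positions of the $s_i$ largest entries of $c^i$ and the $s_j$ largest entries of $c^j$ (in absolute value). Then $\|b\|_0\le s_i+s_j$ and $\|t\|_1\le\sqrt{s_i}\,a_i+\sqrt{s_j}\,a_j$. Lemma \ref{basic} and Proposition \ref{kernel} give
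$$\|c^i-c^j\|_2^2\le r_i^2+r_j^2-K_{ij}.$$
Let $\mathcal M$ be the convex hull of the points $(c^i,\|c^i\|_2^2-r_i^2)$. At the convex combination with weights $\pi_i$ we have
$$\Phi=\frac12\sum_{i,j}\pi_i\pi_j\big(\|c^i-c^j\|_2^2-r_i^2-r_j^2\big)\le-\frac12\sum_{i,j}\pi_i\pi_jK_{ij}\le0 .$$
Let $(u,A)$ maximize $\Phi$ on $\mathcal M$. By Lemma \ref{centre} with $\tau=0$, the point $u$ lies in all the balls. \qed
\end{pf}

We now show that the function $R$ is optimal. Put
$$\kappa=\begin{cases}1&\text{if $1/\mu$ is an odd integer,}\\ \min\{2,\,1+\mu/\Delta\}&\text{otherwise.}\end{cases}$$

\begin{thm}\label{lower}
For every $\mu\in(0,1)$ and every integer $M\ge2$ there is a frame of coherence $\mu$ with the following property. For every admissible $s$ and all $\eps,e\ge0$ there is $y$ such that, for each $u\in\R^N$, some compatible $c$ with $e_s(c)\le e$ satisfies
$$\|u-c\|_{2,w}\ge\sqrt{1-1/M}\;R(\eps,e/\kappa).$$
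\end{thm}
\begin{pf}
Let $k=(1+\mu)/(2\mu)>1$, $m=\lceil k\rceil$ and $\theta=\sqrt{k-m+1}\in(0,1]$. The vector $\omega=(1,\ldots,1,\theta)\in\R^m$ has $\|\omega\|_2^2=k$. Let $P=I-\omega\omega^{\top}/k$ be the projection onto $\omega^\perp$. Let $\mathcal H$ be the orthogonal sum of a line, spanned by a unit vector $u_0$, and $M$ copies of $\omega^\perp$. We write $v^{(j)}$ for the vector $v\in\omega^\perp$ placed in the $j$-th copy, and we define
$$f_{j,i}=\sqrt\mu\,\omega_iu_0+\sqrt{1+\mu}\,(P\one_{\{i\}})^{(j)},\qquad1\le j\le M,\ 1\le i\le m .$$
Since $\sum_i\omega_if_{j,i}=\sqrt\mu\,k\,u_0$, these vectors span $\mathcal H$. Since $(1+\mu)/k=2\mu$,
$$\langle f_{j,i},f_{j,l}\rangle=(1+\mu)\delta_{il}-\mu\omega_i\omega_l,\qquad\langle f_{j,i},f_{j',l}\rangle=\mu\omega_i\omega_l\quad(j\ne j').$$
So $\|f_{j,i}\|=1$ for $i<m$, while $\bar w:=\|f_{j,m}\|$ satisfies $1\le\bar w^2=1+\mu-\mu\theta^2\le1+\mu$. Hence the coherence is $\mu$.

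We have $k-s=\Delta/(2\mu)>0$, so $s\le m-1$. Let $I_s=\{1,\ldots,s\}$ and
$$\ell=m-1-s+\theta\bar w,\qquad\alpha=\frac{\eps}{\sqrt{s\Delta}},\qquad\beta=\frac{\sqrt s\,e}{\ell},\qquad v=\alpha\one_{I_s}+\beta\omega .$$
Then
$$\|Pv\|_2^2=\alpha^2\frac{s(k-s)}k=\frac{\eps^2}{1+\mu},\qquad\langle v,\omega\rangle=\sqrt s\Big(\frac\eps{\sqrt\Delta}+\frac k\ell\,e\Big).$$
Let $c^j$ be equal to $v$ on the $j$-th block and to zero elsewhere, and put $y=\sqrt\mu\,\langle v,\omega\rangle u_0$. Then $Tc^j=y+\sqrt{1+\mu}\,(Pv)^{(j)}$, so every $c^j$ is compatible. Also $e_s(c^j)\le\beta\ell/\sqrt s=e$. The vectors $c^j$ have disjoint supports and the same weighted norm $\rho$, and
$$\rho^2\ge\|v\|_2^2=\|Pv\|_2^2+\frac{\langle v,\omega\rangle^2}{k}=\frac1{1+\mu}\bigg[\eps^2+2\mu s\Big(\frac\eps{\sqrt\Delta}+\frac k\ell\,e\Big)^2\bigg].$$
The average over $j$ of $\|u-c^j\|_{2,w}^2$ is smallest when $u$ is the mean of the $c^j$, and it then equals $(1-1/M)\rho^2$. It remains to prove that $\Lambda\ell/k\le\kappa$.

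We have $\Lambda\le(1+\mu)/\Delta=k/(k-s)$ and $\ell=k-s+\theta(\bar w-\theta)$. If $1/\mu$ is an odd integer, then $k$ is an integer and $\theta=\bar w=1$, so $\Lambda\ell/k\le1$. In general $\theta(\bar w-\theta)\le\bar w^2/4\le1/2$, so
$$\frac{\Lambda\ell}k\le1+\frac1{2(k-s)}=1+\frac\mu\Delta .$$
This is less than $2$ if $k-s>1$. If $k-s\le1$, then $m=s+1$, $\theta^2=\Delta/(2\mu)$ and $\ell=\theta\bar w\le\sqrt{k\Delta}$. Using $\Lambda\le1+\sqrt{2s/\Delta}$ and $\Delta\le2(k-s)$, we obtain
$$\frac{\Lambda\ell}k\le\frac{\sqrt\Delta+\sqrt{2s}}{\sqrt k}\le\sqrt{\frac{2(\Delta+2s)}{k}}\le2 .$$
This completes the proof. \qed
\end{pf}

\begin{cor}\label{minimax}
For $\mu<1/(2s-1)$ let
$$\mathcal E(\eps,e)=\sup_{\mathcal F}\ \inf_{\mathcal D:\mathcal H\to\R^N}\ \sup_{\|z\|\le\eps,\ e_s(c)\le e}\|\mathcal D(Tc+z)-c\|_{2,w},$$
where $\mathcal F$ runs over the frames, in all dimensions, of coherence at most $\mu$. Then
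$$R(\eps,e/\kappa)\le\mathcal E(\eps,e)\le R(\eps,e).$$
If $1/\mu$ is an odd integer, then for all $\eps,e\ge0$
$$\mathcal E(\eps,e)^2=\frac{\eps^2}{\Delta}+\frac{4\mu s}{\Delta^{3/2}}\,\eps e+\frac{2\mu s(1+\mu)}{\Delta^2}\,e^2 .$$
\end{cor}
\begin{pf}
The inequalities follow from Theorems \ref{upper} and \ref{lower}. If $1/\mu$ is an odd integer, then $\Delta\ge2\mu\ge2s\mu^2$. Hence $(1+\mu)/\Delta=1+2s\mu/\Delta\le1+\sqrt{2s/\Delta}$, so $\Lambda=(1+\mu)/\Delta$, and we expand (\ref{R}). \qed
\end{pf}

The proof of Theorem \ref{upper} involves all compatible vectors, with all their possible sets of large entries. We now replace it by a convex program. Fix $y$, $\eps$ and an admissible $s$.

Let $\Omega$ be the set of $(\xi,h,p,q)\in\{0,1\}^N\times\R^N\times\R^N\times\R^N$ such that
$$(1-\xi_i)h_i=\xi_ip_i=\xi_iq_i=0\qquad(1\le i\le N),$$
and put $x=h+p-q$. Here $\xi$ marks the large entries of $x$, $h$ carries their values, and $p,q$ stand for the positive and negative parts of the rest. Let $V_k$ be the space of functions on $\Omega$ given by polynomials of degree at most $k$. It has a basis of monomials in which each index $i$ contributes one of $1$, $\xi_i$, $h_i^a$, $p_i^aq_i^b$. For $e\ge0$ let $\mathcal G(e)\subset V_1$ consist of the functions
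$$1,\quad\xi_i,\quad1-\xi_i,\quad p_i,\quad q_i,\quad s-\sum_i\xi_i,\quad\sqrt s\,e-\sum_i(p_i+q_i).$$
Let $\mathcal P(e)$ be the convex cone of linear functionals $L:V_4\to\R$ such that
$$L(g_1g_2f^2)\ge0\quad(g_1,g_2\in\mathcal G(e),\ f\in V_1),\qquad L\|y-Tx\|^2\le\eps^2L1 .$$
We apply $L$ to vectors coordinatewise. The cone $\mathcal P(e)$ is described by $O(N^4)$ variables, $O(N^2)$ linear matrix inequalities of order $4N+1$, and one scalar inequality. It increases with $e$. If $c$ is compatible and $e_s(c)\le e$, then $\mathcal P(e)$ contains the evaluation $L_c$ at a point of $\Omega$ where $x=c$.

\begin{lem}\label{pseudo}
Let $L\in\mathcal P(e)$ and $L'\in\mathcal P(e')$, with $L1=L'1=1$. Put $z=L(y-Tx)$ and $z'=L'(y-Tx)$. Then $\|z\|,\|z'\|\le\eps$ and
$$L\|x\|_2^2+L'\|x\|_2^2-2\langle Lx,L'x\rangle\le\Psi_{2s}\Big(\sqrt{2\eps^2-2\langle z,z'\rangle},\ \sqrt s\,(e+e')\Big).$$
\end{lem}
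\begin{pf}
The first assertion follows from $(Lf)^2\le L(f^2)$ for $f\in V_1$, and the same for $L'$. We regard $V_4\otimes V_4$ as a space of functions on $\Omega\times\Omega$, mark the variables of the second factor with a prime, and put $\E=L\otimes L'$. Let $\mathcal C$ be the convex cone generated by the products $gg'$, with $g\in\mathcal G(e)$ and $g'\in\mathcal G(e')$. A tensor product of positive semidefinite forms is positive semidefinite, hence
\begin{equation}\label{pos}
\E(G_1G_2F^2)\ge0\qquad(G_1,G_2\in\mathcal C,\ F\in V_1\otimes V_1).
\end{equation}
The cone $\mathcal C$ contains $1$ and the functions
\begin{gather*}
\chi_i=\xi_i+(1-\xi_i)\xi_i',\\
t_i^+=p_i(1-\xi_i')+(1-\xi_i)q_i',\qquad t_i^-=q_i(1-\xi_i')+(1-\xi_i)p_i'.
\end{gather*}
Put $W=\sum_i\chi_i$, $U_i=t_i^++t_i^-$, $U=\sum_iU_i$ and $S=\sqrt s\,(e+e')$. Then $\mathcal C$ also contains
\begin{align*}
2s-W={}&\Big(s-\sum\xi_i\Big)+\Big(s-\sum\xi_i'\Big)+\sum\xi_i\xi_i',\\
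S-U={}&\Big(\sqrt s\,e-\sum(p_i+q_i)\Big)+\Big(\sqrt s\,e'-\sum(p_i'+q_i')\Big)\\
&+\sum(p_i+q_i)\xi_i'+\sum\xi_i(p_i'+q_i').
\end{align*}
Let $t=t^+-t^-$ and $b=x-x'-t$. Their entries are in $V_1\otimes V_1$, and on $\Omega\times\Omega$ we have $\chi_i\in\{0,1\}$, $b_i=\chi_i(x_i-x_i')$ and $t_i=(1-\chi_i)(x_i-x_i')$. Define $\beta,\nu\ge0$ by $\beta^2=\E\|b\|_2^2$ and $\nu^2=\E\|t\|_2^2$. The left-hand side in the lemma is $\E\|x-x'\|_2^2=\beta^2+\nu^2$. We derive three estimates from (\ref{pos}).

First, $\chi_i\chi_j(b_i\pm b_j)^2=\chi_jb_i^2+\chi_ib_j^2\pm2b_ib_j$, so
\begin{equation}\label{bb}
\sum_{i,j}|\E(b_ib_j)|\le\E(W\|b\|_2^2)\le2s\beta^2 .
\end{equation}
Second, $U_iU_j\pm t_it_j=2(t_i^+t_j^\pm+t_i^-t_j^\mp)$ and $S^2-U^2=(S-U)(S+U)$, so
\begin{equation}\label{tt}
\sum_{i,j}|\E(t_it_j)|\le\E(U^2)\le S^2 .
\end{equation}
Third, for $\alpha>0$,
$$t_j^+(b_i\pm\alpha\chi_i)^2+t_j^-(b_i\mp\alpha\chi_i)^2=U_j(b_i^2+\alpha^2\chi_i)\pm2\alpha b_it_j .$$
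Since $2sS-UW=2s(S-U)+U(2s-W)$, this gives
$$2\alpha\sum_{i,j}|\E(b_it_j)|\le\E(U\|b\|_2^2)+\alpha^2\E(UW)\le S\beta^2+2s\alpha^2S .$$
Dividing by $2\alpha$ and taking the infimum over $\alpha$, we get
\begin{equation}\label{bt}
\sum_{i,j}|\E(b_it_j)|\le\sqrt{2s}\,\beta S .
\end{equation}
The form $\E\langle\cdot,\cdot\rangle$ is positive semidefinite on $\mathcal H\otimes V_1\otimes V_1$. By (\ref{gram}), (\ref{bb}), (\ref{tt}) and (\ref{bt}), together with $b_it_i=0$ and $|\langle f_i,f_j\rangle|\le1$, the elements $X=Tb$ and $Y=Tt$ satisfy (\ref{hyp}) for this form, with $m=2s$. Finally,
$$\E\|X+Y\|^2=\E\|(y-Tx')-(y-Tx)\|^2\le2\eps^2-2\langle z,z'\rangle .$$
We conclude by Lemma \ref{basic}$(ii)$. \qed
\end{pf}

Let $\tau>0$ and $0<\delta\le1$ be accuracy parameters. Take any compatible vector $c^0$, for instance a solution of $(P_{1,w})$ with $\eta=\eps$. Put
$$a_0=e_s(c^0),\qquad a_j=(1+\delta)^{j-1}\tau/D\quad(j\ge1),\qquad r_j=R(\eps,a_j),$$
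and let $J\ge1$ be the least integer with $Da_J\ge13r_0$. Thus $J=O(1+\delta^{-1}\log(1+r_0/\tau))$. We consider the problem
\begin{gather*}
(P_{\mathrm{sd}})\qquad\text{maximize}\quad\sum_{j=0}^JL_j\big(\|x\|_2^2-r_j^2\big)-\Big\|\sum_{j=0}^JL_jx\Big\|_2^2\\
\text{subject to}\quad L_j\in\mathcal P(a_j),\qquad\sum_{j=0}^JL_j1=1 .
\end{gather*}
It is feasible, since we can take $L_0=L_{c^0}$ and $L_j=0$ for $j\ge1$. Its objective is a concave quadratic function, so a Schur complement turns it into a semidefinite program, of size polynomial in $N$ and $J$.

\begin{thm}\label{sdp}
Assume that $\mu<1/(2s-1)$. The supremum in $(P_{\mathrm{sd}})$ is at most $0$. Let $(L_j)$ be a feasible point whose value is within $\tau^2$ of it, and let $\hat c=\sum_jL_jx$. Then every compatible $c$ satisfies
$$\|\hat c-c\|_{2,w}\le(1+\delta)\,R(\eps,e_s(c))+3\tau .$$
(For general weights the program is written for the vectors $f_i/w_i$, and the $i$-th entry of its output is divided by $w_i$.)
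\end{thm}
\begin{pf}
Suppose first that $L\in\mathcal P(e)$ and $L1=0$. By the Cauchy--Schwarz inequality, $L$ vanishes on $V_1$. After increasing $e$, we can apply Lemma \ref{pseudo} to $L_{c^0}+\theta L$ and $L_{c^0}$. It shows that $\theta L\|x\|_2^2$ is bounded above for $\theta>0$, hence $L\|x\|_2^2=0$. So such functionals contribute nothing to the sums in $(P_{\mathrm{sd}})$.

Let $\mathcal M$ be the set of the points $\big(\sum_jL_jx,\ \sum_jL_j(\|x\|_2^2-r_j^2)\big)$, for all feasible $(L_j)$. It is convex, and the objective is the function $\Phi$ of Lemma \ref{centre}. Put $\pi_j=L_j1$ and, when $\pi_j>0$, $\bar L_j=L_j/\pi_j$. Summing over these indices, we have
$$\Phi=\frac12\sum_{i,j}\pi_i\pi_j\Big(\bar L_i\|x\|_2^2+\bar L_j\|x\|_2^2-2\langle\bar L_ix,\bar L_jx\rangle-r_i^2-r_j^2\Big).$$
By Lemma \ref{pseudo} and Proposition \ref{kernel}$(i)$, with $z_j=\bar L_j(y-Tx)$, it follows that $\Phi\le-\frac12\sum_{i,j}\pi_i\pi_jK_{ij}\le0$ on $\mathcal M$.

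Let $c$ be compatible and $e=e_s(c)$. If $e\le a_j$, the choice $L_j=L_c$, with all other functionals zero, shows that $(c,\|c\|_2^2-r_j^2)\in\mathcal M$. By Lemma \ref{centre},
\begin{equation}\label{grid}
\|\hat c-c\|_2\le r_j+2\tau\qquad\text{whenever }e_s(c)\le a_j,\quad0\le j\le J .
\end{equation}
If $e\le a_J$, take the least $j\ge1$ with $e\le a_j$. Then $a_j\le(1+\delta)e+\tau/D$, so $r_j\le(1+\delta)R(\eps,e)+\tau$, and the assertion follows.

If $e>a_J$, then $De\ge13r_0$. We split $c-c^0$ as in the proof of Theorem \ref{upper}. Lemma \ref{basic} and (\ref{psi}) give
$$\|c-c^0\|_2\le\frac{2\eps}{\sqrt\Delta}+\frac{D(e+a_0)}{\sqrt2}\le\Big(2+\frac1{\sqrt2}\Big)r_0+\frac{De}{\sqrt2}.$$
By (\ref{grid}), $\|\hat c-c^0\|_2\le r_0+2\tau$. Since $(3+1/\sqrt2)/13+1/\sqrt2<1$, we obtain $\|\hat c-c\|_2\le De+2\tau\le R(\eps,e)+2\tau$. \qed
\end{pf}

The program $(P_{\mathrm{sd}})$ is much larger than $(P_{1,w})$, and we do not claim that it is practical for large $N$. We therefore record what Lemma \ref{basic} gives for $(P_{1,w})$.

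\begin{prop}\label{l1}
If $\mu<1/(2s-1)$ and $\|z\|\le\eps\le\eta$, then every solution $c^*$ of $(P_{1,w})$ satisfies
$$\|c^*-c\|_{2,w}\le\frac{\sqrt{1+\mu}}{\Delta}\,(\eta+\eps)+\frac{2\sqrt{\mu s(1+\mu)}}{\Delta}\,e_s(c).$$
\end{prop}
\begin{pf}
Let $v=c^*-c$, $d=\eta+\eps\ge\|Tv\|$ and $\sigma=\sqrt s\,e_s(c)$. Write $v=b+t$, where $b$ is the restriction of $v$ to the positions of the $s$ largest entries of $c$. From $\|c^*\|_1\le\|c\|_1$ we get $\|t\|_1\le\|b\|_1+2\sigma$, that is, $2\|t\|_1\le\|v\|_1+2\sigma$. Lemma \ref{basic}$(i)$, with $m=s$ and $S=\|t\|_1$, gives
$$\lambda_s\|v\|_1\le\sqrt{s\lambda_s}\,d+(1+\mu)\|t\|_1 .$$
Since $2\lambda_s-(1+\mu)=\Delta$, it follows that $\Delta\|v\|_1\le2\sqrt{s\lambda_s}\,d+2(1+\mu)\sigma$. By (\ref{gram}), $(1+\mu)\|v\|_2^2\le d^2+\mu\|v\|_1^2$. We conclude by the triangle inequality in the plane and the identity $\Delta^2+4\mu s\lambda_s=(1+\mu)^2$. \qed
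\end{pf}

\begin{rmk}\label{simplex}
Suppose that $N=1+1/\mu$ is an integer, and let $\mathcal F$ consist of the $N$ unit vertices of a regular simplex centred at $0$. Its coherence is $\mu$ and $\sum_if_i=0$. Consider any method which, for $\eps=0$, recovers exactly all $s'$-sparse vectors for all admissible $s'$. Examples are $(P_{1,w})$ with $\eta=0$ and the method of Theorem \ref{upper}$(ii)$. Take a set $I$ with $\lceil N/2\rceil-1$ elements and $c=\one_{I^c}$. Since $Tc=T(-\one_I)$, the method returns $-\one_I$. For admissible $s$ we have $\sqrt s\,e_s(c)\le N/2+1-s$ and $\Delta=\mu(N-2s)$, so the error is
$$\sqrt N\ge\frac{2\sqrt{\mu s(1+\mu)}}{\Delta+2\mu}\,e_s(c).$$
Thus, for these $\mu$, the second constant in (\ref{old}) and in Theorem \ref{upper}$(ii)$ is optimal for such methods within the factor $1+2\mu/\Delta$. When $\Delta\ge5\mu$, none of them satisfies the bound of Theorem \ref{upper}$(i)$, so the dependence of $\hat c$ on $s$ cannot be removed.

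For $\mu=0.01$ and $s=20$ the error in this example is $\sqrt{101}/31>0.32$ times $\sqrt s\,e_s(c)$. So the numerical value $0.16$, quoted for this coefficient after Theorem 1 in the arXiv version of \cite{SB}, is too small.
\end{rmk}

We end by comparing our estimates with the one in \cite{GEG}. By (\ref{lin}), Theorem \ref{upper}$(i)$ divides the noise term of (\ref{old}) by at least $2\sqrt{2/\Delta}$ and the approximation term by at least $\sqrt2$, for every $\mu$ and every admissible $s$. For fixed $s$ and $\mu\to1/(2s-1)$, both terms of (\ref{old}) grow like $\Delta^{-1}$, while $R$ grows like $\Delta^{-1/2}$, which is the true order by Corollary \ref{minimax}. For $\mu=0.01$, $s=20$ and $\eta=\eps$, the rounded bounds are
$$\begin{array}{ll}
5.65\,\eps+1.47\,e_s(c)&\text{from (\ref{old})},\\
3.30\,\eps+1.47\,e_s(c)&\text{from Proposition \ref{l1}},\\
1.28\,\eps+1.04\,e_s(c)&\text{from Theorem \ref{upper}}(i).
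\end{array}$$
By Theorem \ref{lower}, no method can lower the first coefficient of the last bound, and none can lower the second by as much as $2\%$.

\end{document}
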